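\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\htwo}{\mathcal{H}_2}
\newcommand{\gap}{\mathcal{H}_2\text{-gap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}

\title{The $\htwo$-gap formula for stabilizable and detectable\\ systems from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two stabilizable and detectable linear systems with semi-simple closed-loop poles, Breiten, Beattie and Gugercin expressed the $\htwo$-gap through the values of the open-loop transfer functions at the mirrored closed-loop poles. We give a short proof of their formula, valid whenever these values exist. The proof consists of one identity between rational matrices and one application of the residue theorem. It uses no eigenvectors, no tangential interpolation relations and no previously known pole-residue formula for the $\htwo$-norm. Under the same condition on the mirrored poles, it also covers closed-loop poles of any order.
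\end{abstract}

\section{Introduction}

Let two linear time-invariant systems with real coefficients be given,
\[
\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t), & y(t)&=Cx(t),\\
\dot{\wh x}(t)&=\wh A\wh x(t)+\wh Bu(t), & \wh y(t)&=\wh C\wh x(t),
\end{aligned}
\]
each with $m$ inputs and $p$ outputs. Their state dimensions are $n$ and $r$, and their transfer functions are $G(s)=C(sI-A)^{-1}B$ and $\wh G(s)=\wh C(sI-\wh A)^{-1}\wh B$. In model reduction, $r$ is small and the second system serves as a substitute for the first.

If both systems are asymptotically stable, the error can be measured in the $\htwo$-norm. Its square is a weighted sum of the values of $G-\wh G$ at the mirror images of the poles \cite{GugAB08,AntBG10}. If the systems are only stabilizable and detectable, one can write $G=M^{-1}N$ and $\wh G=\wh M^{-1}\wh N$ with stable factors and compare the factors, as in \cite{Vid84,Mey90}. Breiten, Beattie and Gugercin \cite{BBG} do so in the $\htwo$-norm and call the resulting distance the \emph{$\htwo$-gap}. Their main result, \cite[Theorem~1]{BBG}, assumes semi-simple closed-loop poles. It states that the squared gap is again a weighted sum of values of $G-\wh G$, now taken at the mirrored \emph{closed-loop} poles. Their algorithm gap-IRKA is built on this formula.

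The proof in \cite{BBG}, the only one we know of, works pole by pole. It imports the pole-residue formula for the $\htwo$-norm from \cite{GugAB08,AntBG10} and applies it to the factors (Proposition~2 there). It then uses closed-loop eigenvectors to derive three families of tangential relations (Lemmas~1 and~2 there), which cancel half of the terms and convert the others.

We replace all of these intermediate results by the identity
\[
[\wh M,\wh N]\,[M,N]^\sim=\wh MM^{-1}-\wh M(G-\wh G)N^\sim,
\qquad\text{where } H^\sim(s):=H(-s)^T .
\]
When the two systems coincide, the right-hand side is $I$. So on expanding the squared gap, the two square terms are constant and have no residues. The two mixed terms are given by the identity, and their residues are visibly the terms of the formula.

The tools are classical. The special case $MM^\sim+NN^\sim=I$ says that the factorization is normalized \cite{MeyF87,Vid88}, a property that the proof in \cite{BBG} does not invoke. It is a form of Kalman's return difference identity \cite{Kal64}, and we borrow his device of adding and subtracting $sP$ in the Riccati equation. The Sylvester form of that equation is also the starting point of \cite[Lemma~1]{BBG}. Products of the normalized factors of two plants are familiar from Vinnicombe's $\nu$-gap \cite{Vin93}, and the evaluation of $\htwo$-norms by residues is standard \cite{GugAB08}. Our contribution is the observation that the gap formula can be read off from the product above.

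Section~2 fixes the definitions. Section~3 contains the proof and the extension to poles of higher order. Section~4 works out two small examples, and Section~5 concludes.

\section{Left-coprime factors and the $\htwo$-gap}

Both systems are assumed stabilizable and detectable throughout. We write $\mathbb C_+$ for the open right half-plane and $\sigma(\cdot)$ for the spectrum.

The setting is that of \cite{BBG}. The Riccati equation
\begin{equation}\label{eq:are}
AP+PA^T-PC^TCP+BB^T=0
\end{equation}
has a unique real solution $P=P^T\succeq0$, and with $F=PC^T$ the closed-loop matrix $A_F=A-FC$ has all its eigenvalues in the open left half-plane \cite[Chapter~13]{ZDG96}. Put
\[
M(s)=I-C(sI-A_F)^{-1}F,\qquad N(s)=C(sI-A_F)^{-1}B,\qquad G_F=[M,N].
\]
Since $FC=(sI-A_F)-(sI-A)$, we have $M(s)C(sI-A)^{-1}=C(sI-A_F)^{-1}$. Multiplication by $B$ and by $F$ gives the usual relations
\begin{equation}\label{eq:factors}
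N=MG,\qquad M(s)^{-1}=I+C(sI-A)^{-1}F.
\end{equation}
Hats denote the same objects for the second system. The functions $G_F$ and $\wh G_F$ are analytic on the closed right half-plane, and both equal $[I,0]$ at infinity. The $\htwo$-gap is defined by
\begin{equation}\label{eq:gap}
\|G-\wh G\|_{\gap}^2:=\|G_F-\wh G_F\|_{\htwo}^2
=\frac1{2\pi}\int_{-\infty}^{\infty}\|G_F(\imath\omega)-\wh G_F(\imath\omega)\|_{\mathrm F}^2\,\mathrm d\omega ,
\end{equation}
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. (The customary factor $1/2\pi$ is not displayed in the definition of the norm in \cite{BBG}, but the pole-residue formulae there presuppose it.)

\section{The $\htwo$-gap formula}

\subsection{An identity for two factorizations}

\begin{lemma}\label{lem:key}
For any two stabilizable and detectable systems as above, we have the equality of rational matrices
\begin{equation}\label{eq:key}
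\wh G_FG_F^\sim=\wh MM^{-1}-\wh M(G-\wh G)N^\sim .
\end{equation}
\end{lemma}

\begin{proof}
Write \eqref{eq:are} as $BB^T=(sI-A)P+P(-sI-A_F^T)$. Multiply by $C(sI-A)^{-1}$ on the left and by $(-sI-A_F^T)^{-1}C^T$ on the right. This gives
\[
GN^\sim=F^T(-sI-A_F^T)^{-1}C^T+C(sI-A)^{-1}F=(I-M^\sim)+(M^{-1}-I).
\]
Now substitute $M^\sim=M^{-1}-GN^\sim$ into $\wh G_FG_F^\sim=\wh M(M^\sim+\wh GN^\sim)$.
\end{proof}

\subsection{The pole-residue formula}

We assume that
\begin{equation}\label{eq:hyp}
\sigma(A)\cap\sigma(-A_F)=\emptyset,\qquad \sigma(\wh A)\cap\sigma(-\wh A_F)=\emptyset .
\end{equation}
This is the hypothesis of \cite[Lemmas~1 and~2]{BBG}, applied to each system. Remark~\ref{rem:hyp} shows that it holds automatically whenever the values in the formula exist. Under \eqref{eq:hyp}, the functions
\[
\Phi:=\wh M(G-\wh G)=\wh MG-\wh N,\qquad \wh\Phi:=M(\wh G-G)=M\wh G-N
\]
are analytic at the points of $\sigma(-A_F)$ and of $\sigma(-\wh A_F)$, respectively. The matrix products in \eqref{eq:main} below are understood as values of $\Phi$ and $\wh\Phi$. They therefore make sense even if a mirrored closed-loop pole of one system is a pole of the other system.

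\begin{theorem}[Breiten, Beattie and Gugercin]\label{thm:main}
Let both systems be stabilizable and detectable, and let \eqref{eq:hyp} hold. Suppose that
\begin{equation}\label{eq:pr}
N(s)=\sum_{i=1}^n\frac{c_ib_i^T}{s-\lambda_i},\qquad
\wh N(s)=\sum_{j=1}^r\frac{\wh c_j\wh b_j^T}{s-\wh\lambda_j},
\end{equation}
with $\lambda_i\in\sigma(A_F)$ and $\wh\lambda_j\in\sigma(\wh A_F)$, not necessarily distinct. Then
\begin{equation}\label{eq:main}
\begin{aligned}
\|G-\wh G\|_{\gap}^2
={}&\sum_{i=1}^n c_i^T\,\wh M(-\lambda_i)\bigl(G(-\lambda_i)-\wh G(-\lambda_i)\bigr)b_i\\
&+\sum_{j=1}^r \wh c_j^T\,M(-\wh\lambda_j)\bigl(\wh G(-\wh\lambda_j)-G(-\wh\lambda_j)\bigr)\wh b_j .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Taking the two systems in Lemma~\ref{lem:key} to be equal gives $G_FG_F^\sim=I=\wh G_F\wh G_F^\sim$. Hence $E=G_F-\wh G_F$ satisfies
\[
EE^\sim=2I-\wh G_FG_F^\sim-G_F\wh G_F^\sim .
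\]
The rational function $\tr(EE^\sim)$ equals $\|E\|_{\mathrm F}^2$ on the imaginary axis and is $O(|s|^{-2})$ at infinity. We may therefore close the contour in \eqref{eq:gap} clockwise around $\mathbb C_+$. Writing $\Res_+$ for the sum of the residues in $\mathbb C_+$, we obtain
\begin{equation}\label{eq:res}
\|G-\wh G\|_{\gap}^2=\Res_+\tr\bigl(\wh G_FG_F^\sim\bigr)+\Res_+\tr\bigl(G_F\wh G_F^\sim\bigr).
\end{equation}
The poles of $\wh G_FG_F^\sim$ in $\mathbb C_+$ lie in $\sigma(-A_F)$. At these points $\wh MM^{-1}$ and $\Phi$ are analytic, by \eqref{eq:factors} and \eqref{eq:hyp}. Since Lemma~\ref{lem:key} and \eqref{eq:pr} give
\[
\tr\bigl(\wh G_FG_F^\sim\bigr)=\tr\bigl(\wh MM^{-1}\bigr)-\tr\bigl(\Phi N^\sim\bigr)
=\tr\bigl(\wh MM^{-1}\bigr)+\sum_{i=1}^n\frac{c_i^T\Phi(s)\,b_i}{s+\lambda_i},
\]
the first term of \eqref{eq:res} is $\sum_i c_i^T\Phi(-\lambda_i)b_i$, the first sum in \eqref{eq:main}. Exchanging the two systems gives the second sum.
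\end{proof}

\begin{remark}\label{rem:hyp}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{BBG} in full. The expansions \eqref{eq:pr} are the last $m$ columns of the expansions of $G_F$ and $\wh G_F$ assumed there, \cite[(16) and (18)]{BBG}. Condition \eqref{eq:hyp} is not repeated in the statement of that theorem, but it follows from the existence of the values $G(-\lambda_i)$ and $\wh G(-\wh\lambda_j)$, where $\lambda_i$ and $\wh\lambda_j$ run through all closed-loop eigenvalues. The reason is the standard fact that every eigenvalue of $A$ in $\mathbb C_+$ is a pole of $G$, and likewise for $\wh A$. To verify it, choose $L$ such that $A-BL$ is asymptotically stable. Then
\[
\begin{aligned}
C(sI-A)^{-1}&=\bigl(C+G(s)L\bigr)(sI-A+BL)^{-1},\\
(sI-A)^{-1}&=(sI-A_F)^{-1}\bigl(I+FC(sI-A)^{-1}\bigr),
\end{aligned}
\]
so the resolvent of $A$ is analytic at every point of $\mathbb C_+$ at which $G$ is.
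\end{remark}

\subsection{Closed-loop poles of higher order}

The expansions \eqref{eq:pr} entered only in the last display of the proof, so semi-simplicity is easily dropped. For higher-order poles in ordinary $\htwo$ model reduction, see \cite{VDGA10}.

\begin{corollary}\label{cor:jordan}
Let both systems be stabilizable and detectable, and let \eqref{eq:hyp} hold. Write the partial fraction expansions of the numerator factors as
\[
N(s)=\sum_{\lambda,k}\frac{N_{\lambda,k}}{(s-\lambda)^{k+1}},\qquad
\wh N(s)=\sum_{\mu,k}\frac{\wh N_{\mu,k}}{(s-\mu)^{k+1}},
\]
where $\lambda\in\sigma(A_F)$, $\mu\in\sigma(\wh A_F)$ and $k\ge0$. Then
\[
\|G-\wh G\|_{\gap}^2
=\sum_{\lambda,k}\frac{(-1)^k}{k!}\tr\bigl(\Phi^{(k)}(-\lambda)N_{\lambda,k}^T\bigr)
+\sum_{\mu,k}\frac{(-1)^k}{k!}\tr\bigl(\wh\Phi^{(k)}(-\mu)\wh N_{\mu,k}^T\bigr).
\]
\end{corollary}

\begin{proof}
In the last display of the proof of Theorem~\ref{thm:main}, use
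\[
-N^\sim(s)=\sum_{\lambda,k}\frac{(-1)^kN_{\lambda,k}^T}{(s+\lambda)^{k+1}} .
\]
The residue of $\Phi(s)(s+\lambda)^{-k-1}$ at $-\lambda$ is $\Phi^{(k)}(-\lambda)/k!$. The second sum again follows by symmetry.
\end{proof}

\section{Examples}

In both examples the reduced system is the integrator $(\wh A,\wh B,\wh C)=(0,1,1)$. It has $\wh G=1/s$, $\wh P=1$, $\wh M=s/(s+1)$ and $\wh N=1/(s+1)$.

\subsection{A double closed-loop pole}

Take
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}2\\0\end{bmatrix},\qquad C=[1,\,0],\qquad G(s)=\frac{2s}{s^2+1}.
\]
Here $P=2I$ and $N=1-M=2/(s+1)-2/(s+1)^2$, so the expansion \eqref{eq:pr} does not exist. From $N-\wh N=\wh M-M=(s-1)/(s+1)^2$, direct integration gives $\|G-\wh G\|_{\gap}^2=1$.

The only mirrored closed-loop pole is $s=1$, and $G(1)=\wh G(1)$. With $\Phi(s)=(s-1)/(s^2+1)$, Corollary~\ref{cor:jordan} gives
\[
2\Phi(1)+2\Phi'(1)+\wh\Phi(1)=0+1+0=1 .
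\]
The derivative term thus accounts for the whole gap.

\subsection{A mirrored closed-loop pole that is a pole of $G$}

Take
\[
A=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}2\\2\end{bmatrix},\qquad C=[1,\,0],\qquad G(s)=\frac{2(s+1)}{s(s-1)}.
\]
Then
\[
P=\begin{bmatrix}4&2\\2&2\end{bmatrix},\quad M=\frac{s(s-1)}{(s+1)(s+2)},\quad N=\frac{2}{s+2},\quad
G_F-\wh G_F=\frac{s\,[-3,\,1]}{(s+1)(s+2)},
\]
and $\|G-\wh G\|_{\gap}^2=5/3$. The closed-loop poles are $\lambda_1=-1$ and $\lambda_2=-2$. Condition \eqref{eq:hyp} fails, and $G(-\lambda_1)$ does not exist.

Although $c_1b_1=0$, the undefined term of \eqref{eq:main} cannot be discarded, since the remaining terms add up to $2\Phi(2)+\wh\Phi(1)=10/3-2/3=8/3$. Hence \eqref{eq:hyp} cannot be omitted from Theorem~\ref{thm:main}. Formula \eqref{eq:res} was derived without \eqref{eq:hyp} and remains valid: the missing amount $-1$ is the residue of $\wh G_FG_F^\sim$ at $s=1$.

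\section{Conclusion}

The $\htwo$-gap formula of \cite{BBG} is obtained by taking residues in the identity \eqref{eq:key}. That identity both removes the square terms of the error and brings in the open-loop difference $G-\wh G$. Since it does not depend on the Jordan structure of the closed-loop matrices, the argument applies to every pair of stabilizable and detectable systems satisfying \eqref{eq:hyp}.

\end{document}
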